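# Recovering Dense Linear Causal Models via Cholesky Factorization: Optimal Sample Complexity at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a directed acyclic graph (DAG) from observational data is especially demanding when the graph is not sparse. Cai, Li, Sun and Li (2023) proposed a pivoted Cholesky algorithm, CDCF, and stated that under a conditional variance gap it orders $p$ variables from $O(\log p)$ samples. We determine the sample complexity under their gap assumption. We first prove that, for sub-Gaussian noise and relative gap $\gamma$, CDCF succeeds with probability $1-\delta$ from $p+O(\gamma^{-2}\log(p/\delta))$ samples. The coefficient of $p$ is one, and no bound on degrees, variances or eigenvalues is needed. A bound of the same form holds for the graph structure. We then show that the optimal sample size is governed by the number of layers. For Gaussian models with a fixed, sufficiently large variance-to-gap ratio and $\delta=1/p$, it is $\Theta(\log p)$ for two layers, $\Theta(p^{2/3}\log^{1/3}p)$ for three, $(1+o(1))p$ for four, and $p+\Theta(\log p)$ for five or more. Thus no algorithm attains the logarithmic rate beyond two layers, while from five layers on CDCF is optimal even in the order of the second term. A new polynomial-time algorithm attains the three-layer rate.

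## 1 Introduction

Linear structural equation models (SEMs) are a basic tool for describing causal relationships. Their graphs become identifiable under restrictions on the noise variances, such as equality (Peters and Bühlmann, 2014) or a gap between conditional variances (Ghoshal and Honorio, 2018; Gao et al., 2020; Park, 2020). One can then find a causal ordering by repeatedly selecting the variable of smallest conditional variance.

Most finite-sample results concern graphs of small in-degree $d$. Gao et al. (2022) obtained the rate $d\log(p/d)$ for well-conditioned equal-variance models. Daskalakis et al. (2025) removed the condition number and gave a lower bound within a factor $d$ of their upper bound. Shin et al. (2026) obtained $d\log p$ in polynomial time, with factors depending on the variances and the smallest eigenvalue. For dense graphs, each of these bounds multiplies $p$ by a power of the inverse gap. The bound of Chen et al. (2019) for the plain greedy rule is of order $p^2\log p$.

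Cai et al. (2023) implemented the greedy rule as a single Cholesky factorization, CDCF. Their Theorem 2.1 asserts that accuracy of the *diagonal* of the covariance estimate suffices for ordering, and they deduce a logarithmic sample complexity without sparsity. We show that both statements fail, and we replace them with bounds that have matching lower bounds.

Noise estimation in dense regression is closely related. It takes about $\sqrt p$ samples when the design covariance is known (Dicker, 2014; Verzelen and Gassiat, 2018). Verzelen and Gassiat also noted that the next moment of the design can be estimated at the scale $n\approx p^{2/3}$. Kong and Valiant (2018) developed this hierarchy of moment estimators and proved an $\Omega(p)$ lower bound for unrestricted designs. Our three-layer algorithm uses such a moment estimator. It also uses the fact that ordering needs only one-sided control of most scores, which Shin et al. (2026) exploited for sparse graphs.

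**Contributions:**

1. We prove that CDCF, unchanged, recovers the ordering from $p+O(\gamma^{-2}\log(p/\delta))$ samples (Theorem 2.1). Recovering the graph costs one more logarithmic term (Theorem 2.2).
2. For $\delta\le 1/p$, we determine the minimax sample size for ordering at every depth, including its dependence on the largest variance, the gap and $\delta$ (Theorem 3.1).
3. We give a tuning-free polynomial-time algorithm that attains the optimal sublinear rate for three layers (Theorem 3.2).

**Organization.** Section 2 analyzes CDCF. Section 3 gives the minimax rates and the three-layer algorithm. Section 4 concludes, and Appendix A contains the proofs.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_{\psi_2}$, $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. Throughout, $p\ge2$, $0<\delta\le1/2$, $\ell=\log(p/\delta)$ and $\ell_0=\log(1/\delta)$.

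## 2 Recover Dense Linear Causal Models via Cholesky Factorization

### 2.1 Preliminaries and Assumptions

Consider the linear SEM
$$X_t=\sum_i W_{it}X_i+\sigma_t\varepsilon_t,\qquad \sigma_t>0,\quad t=1,\dots,p,$$
where the edges $\{i\to t:W_{it}\ne0\}$ form a DAG. A sample of $n$ independent observations gives the data matrix
$$\mathbf X=[\mathbf x_1,\dots,\mathbf x_p]=\mathbf E U,\qquad U=\operatorname{diag}(\sigma_1,\dots,\sigma_p)(I-W)^{-1},$$
where $\mathbf E=[\mathbf e_1,\dots,\mathbf e_p]$ holds the noise. We assume:

**A1** The $\varepsilon_t$ are independent and centered, have variance one, and satisfy $\|\varepsilon_t\|_{\psi_2}\le\kappa$, where $\kappa\ge1$.

The covariance matrix is $\Sigma=U^{\rm T}U$. Let $v(t\mid S)=\Sigma_{tt}-\Sigma_{tS}\Sigma_{SS}^{-1}\Sigma_{St}$, which is nonincreasing in $S$. A set $S$ is *ancestral* if it contains the parents of its members. In that case $X_S$ and $\varepsilon_S$ have the same linear span, so
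$$v(t\mid S)=\sum_{i\notin S}U_{it}^2. \tag{1}$$

**Layer Decomposition.** Let $\mathcal L_1$ be the set of roots and put $\mathcal A_0=\emptyset$, $\mathcal A_j=\mathcal L_1\cup\dots\cup\mathcal L_j$. The layer $\mathcal L_{j+1}$ consists of the nodes outside $\mathcal A_j$ whose parents all lie in $\mathcal A_j$. The *depth* is the number of layers.

**A2** There is $\Delta>0$ such that $v(t\mid\mathcal A_j\setminus\{s\})\ge\sigma_s^2+\Delta$ for all $j$, $s\in\mathcal L_j$ and $t\notin\mathcal A_j$.

By (1), this is assumption A2 of Cai et al. (2023), imposed for every ordering within the layers.

**Remark 1.** Imposing it for only one such ordering would not make CDCF consistent. Take roots $X_1,X_2$ of variances $4,1$ and $X_3=X_1/2+2X_2+\varepsilon_3$. The ordering $(1,2,3)$ has gap $2$, but the greedy rule applied to $\Sigma$ returns $(2,3,1)$. Our lower bounds hold under either reading.

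The results of this section need only a weaker, relative condition.

**A2′** There are $\gamma\in(0,1]$ and ancestral sets $B_s\not\ni s$ such that $B_u\cup\{u\}\subseteq B_s$ for every edge $u\to s$, and
$$v(t\mid B_s)\ge(1+\gamma)\sigma_s^2\qquad\text{for all }s\text{ and all }t\notin B_s\cup\{s\}.$$

It covers three standard settings.

- Under A2, take $B_s=\mathcal A_j\setminus\{s\}$ for $s\in\mathcal L_j$, and $\gamma=\min\{1,\Delta/\max_s\sigma_s^2\}$.
- Shin et al. (2026) assume that, given any ancestral set, each remaining node with a remaining parent has conditional variance at least $\Delta$ above the minimum over the remaining nodes. Take $B_s$ to be all nodes other than $s$ and its descendants, with the same $\gamma$.
- Suppose that all $\sigma_t$ equal $\sigma$ and all nonzero weights have modulus at least $\omega$. Take $B_s$ as in the previous case, and $\gamma=\min\{1,\omega^2\}$. Indeed, for a descendant $t$ of $s$, let $u$ be its topologically last parent outside $B_s$. Then $U_{ut}=\sigma W_{ut}$, as in Chen et al. (2019, Lemma 1), and (1) applies.

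### 2.2 Algorithm

Let $P_S$ be the orthogonal projection of $\mathbb R^n$ onto $\{\mathbf x_i:i\in S\}^\perp$. After the nodes in $S$ are eliminated from $\widetilde\Sigma=\mathbf X^{\rm T}\mathbf X/n$, the squared Cholesky pivot of node $t$ is $\|P_S\mathbf x_t\|^2/n$. The algorithm of Cai et al. can therefore be written as follows.

> **Algorithm 1 (CDCF).** Start with $S=\emptyset$ and $\widetilde W=0$, and repeat $p$ times:
> 1. Select the node $t\notin S$ minimizing $\|P_S\mathbf x_t\|^2$, breaking ties by label.
> 2. Set $\widetilde W_{S,t}$ to the least squares coefficients of $\mathbf x_t$ on $\mathbf X_S$.
> 3. Append $t$ to the ordering and add it to $S$.

**Time Complexity.** If $\widetilde U$ is the Cholesky factor of $\widetilde\Sigma$ in the selected order, then $\widetilde W=I-\widetilde U^{-1}\operatorname{diag}(\widetilde U)$ in that order. The cost is $O(p^3)$ once $\widetilde\Sigma$ is formed.

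### 2.3 Exact Recovery

Theorem 2.1 of Cai et al. asserts that the ordering is recovered from any estimate with $\max_i|\widetilde\Sigma_{ii}-\Sigma_{ii}|<\Delta/4$. Consider, however,
$$X_1=\varepsilon_1,\qquad X_2=2X_1+\varepsilon_2,\qquad X_3=X_2-2X_1+\varepsilon_3 .$$
Here $\Delta=1$. The estimate $\operatorname{diag}(1,5,2)$ has no diagonal error, yet it yields the incorrect ordering $(1,3,2)$. The published proof applies a bound for whole columns of the Cholesky factor to parts of those columns. The following theorem takes its place.

**Theorem 2.1 (Exact recovery of the ordering).** *Assume A1 and A2′. If*
$$n\ge p+C\kappa^4\gamma^{-2}\log(p/\delta), \tag{2}$$
*then with probability at least $1-\delta$ all pivots of Algorithm 1 are positive and, for every $s$, all nodes selected before $s$ lie in $B_s$. In particular, the output is a topological ordering. Under A2 it lists the layers in order.*

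**Sample complexity for the ordering.** The algorithm can visit exponentially many sets, and a union bound over them would cost $p/\gamma^2$ samples. We use a leave-one-out argument instead. Until it selects a node outside $B_s$, the algorithm agrees with its run on the columns in $B_s$ alone, and that run is independent of all noise outside $B_s$. Only $O(p^3)$ events then need to be controlled.

*Table 1. Sufficient sample sizes for ordering with unit noise variances, smallest weight $\omega\le1$ and in-degree of order $p$. Here $M=\max_i\Sigma_{ii}$, $\lambda=\lambda_{\min}(\Sigma)$, and $\kappa$ is a constant.*

| Result | Sample size |
|---|---|
| Chen et al. (2019) | $O(M^2\lambda^{-4}\omega^{-4}p^2\ell)$ |
| Gao et al. (2022), fixed $\delta$ | $p\cdot\operatorname{poly}(\operatorname{cond}(\Sigma),1/\omega)$ |
| Daskalakis et al. (2025) | $O(\omega^{-4}(p+\ell_0))$ |
| Shin et al. (2026), $\delta=p^{-2}$ | $O((M\lambda^{-1}\omega^{-2}p+M^2\omega^{-4})\log p)$ |
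| Theorem 2.1 | $p+O(\omega^{-4}\ell)$ |

**Theorem 2.2 (Exact recovery of the structure).** *Assume A1, A2′ and (2). With probability at least $1-\delta$,*
$$|\widetilde W_{is}-W_{is}|\le C\kappa\,\sigma_s\sqrt{\frac{[\Sigma^{-1}]_{ii}\,\log(p/\delta)}{n-p}}\qquad\text{for all }i,s.$$
*Let $\tau=\max_s\sigma_s^2\cdot\max_i[\Sigma^{-1}]_{ii}$, and let all nonzero weights have modulus at least $\omega$. Then truncating $\widetilde W$ at $\omega/2$ recovers the graph with probability at least $1-\delta$ whenever*
$$n\ge p+C\big(\kappa^4\gamma^{-2}+\kappa^2\tau\omega^{-2}\big)\log(p/\delta).$$

**Sample complexity for the graph structure.** In the bound stated by Cai et al., $p$ is multiplied by $\|(I-W)^{-1}\|^2/\omega^2$ and further factors. This norm can be exponential in the depth.

For equal variances and $\omega\le1$, we have $\tau=1+\max_i\sum_tW_{it}^2$, and our bound is $p+O((\omega^{-4}+\tau\omega^{-2})\ell)$. For dense graphs, the upper bound of Daskalakis et al. (2025) is of order $(\omega^{-4}+\tau\omega^{-2})(p+\ell_0)$. Their lower bound is of order $(\omega^{-4}+\tau\omega^{-2})\log p$. At fixed $\delta$, CDCF meets that lower bound up to a constant factor and an additive $p$.

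## 3 Learning Linear Causal Models with Bounded Depth

We now ask whether any method can use fewer samples.

### 3.1 The Effects of Depth

Let $\mathcal C_r$ be the class of Gaussian linear SEMs on $p$ nodes that have depth at most $r$, satisfy A2 with gap $\Delta$, and have $\max_i\Sigma_{ii}\le M$. Let $n_r$ be the least $n$ for which some estimator returns a topological ordering with probability at least $1-\delta$ under every model in $\mathcal C_r$. The estimator may know $r,M,\Delta$. Put
$$K=(M/\Delta)^2\log(p/\delta),\qquad K_0=(M/\Delta)^2\log(1/\delta).$$
The rate stated by Cai et al. corresponds to $n_r=O(K)$ for every $r$.

**Theorem 3.1 (Optimal sample complexity).** *There are absolute constants $c,C,\delta_0>0$ such that, for $p\ge5$, $M/\Delta\ge2000$ and $\delta\le\delta_0$:*

**(a)** $\;cK\le n_2\le CK$;

**(b)** $\;c\,(K+K_0^{1/3}p^{2/3})\le n_3\le C\,(K+K^{1/3}p^{2/3})$;

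**(c)** $\;\max\{cK,\ (1-160K_0^{-1/2})\,p-8\}\le n_4\le p+CK$;

**(d)** $\;\max\{cK,\ p+cK_0\}\le n_r\le p+CK$ *for every $r\ge5$.*

*If also $\delta\le1/p$, then $K_0\le K\le2K_0$, and hence*
$$n_2\asymp K,\qquad n_3\asymp K+K^{1/3}p^{2/3},\qquad n_4\asymp K+p,\qquad n_r-p\asymp K\quad(r\ge5).$$
*The upper bounds are attained in polynomial time by algorithms that list the layers in order.*

With two layers, it suffices to sort the marginal variances. With three, one must estimate variances conditional on the roots. The roots are independent, which suggests the rate $\sqrt p$. However, the boundary of the first layer is unknown, and many weakly dependent second-layer nodes can imitate roots. Ruling this out takes $p^{2/3}$ samples, even when $\Sigma$ is well conditioned.

With four layers, a combination of noise terms can be almost invisible until a regression on nearly $p$ variables has been solved. A fifth layer allows it to be hidden in all but $n-p+4$ of the samples.

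### 3.2 Algorithm

For three layers, we use a score that never falls much below the conditional variance and is accurate when the conditioning set is $\mathcal L_1$. This makes it unnecessary to identify $\mathcal L_1$.

**Algorithm 2.** Split $4m$ observations into batches $0,1,2,3$ of size $m$.

- **S1** Sort the nodes by increasing second moment $\hat s_i^2$ in batch 0. Call the initial segments of this list, including $\emptyset$, *prefixes*. In the other batches put $Z_i=X_i/\hat s_i$, and let $\mathbf Z_R^{(h)}$ be the data matrix of $Z_R$ in batch $h$.
- **S2** Accept the empty prefix and each prefix $R$ with $\|\mathbf Z_R^{(1)}\mathbf Z_R^{(2){\rm T}}\|^2\le80m(p+m)$.
- **S3** For each accepted $R$ and each $t\notin R$, compute $\hat w_h=\mathbf Z_R^{(h){\rm T}}\mathbf x_t^{(h)}/m$ for $h=1,2$, and
$$\widehat V(t,R)=\frac1m\big\langle\mathbf x_t^{(3)}-\mathbf Z_R^{(3)}\hat w_1,\ \mathbf x_t^{(3)}-\mathbf Z_R^{(3)}\hat w_2\big\rangle .$$
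- **S4** Starting from $S=\emptyset$, repeatedly append to $S$ a node $t\notin S$ minimizing the score $\min\{\widehat V(t,R):R\subseteq S\text{ accepted}\}$.

**Time Complexity.** Updating along the nested prefixes gives $O(mp^2+m^3p)$ operations.

**Theorem 3.2 (Exact recovery with three layers).** *Let $\Delta\le M$ and $m\ge C(K+K^{1/3}p^{2/3})$. Under every model in $\mathcal C_3$, Algorithm 2 lists the layers in order with probability at least $1-\delta$. On $\mathcal C_2$, step S1 alone does so when $m\ge CK$.*

## 4 Conclusion

CDCF recovers dense linear causal models from $p$ samples plus a logarithmic term, and from depth five on this is optimal in both terms. With a fixed variance-to-gap ratio, sublinear sample sizes are possible exactly up to depth three.

Two gaps remain in Theorem 3.1. At fixed $\delta$, the three-layer bounds differ by a factor of at most $O(\log^{1/3}p)$. At depth four, the second-order term is not determined. Also, our lower bounds use unequal noise variances and arbitrarily weak edges, both of which A2 allows. They do not settle the subclasses that exclude these features.

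## A Proofs

We use the following standard facts.

**F1** (Rudelson and Vershynin, 2013). Let $\xi$ have independent centered entries of variance one and $\psi_2$-norm at most $\kappa$. For an orthogonal projection $P$ of rank $m$ and $0<\eta\le1$,
$$\mathbb P\big(\big|\|P\xi\|^2-m\big|>\eta m\big)\le2e^{-c\eta^2m/\kappa^4}.$$

**F2** (Vershynin, 2012). For the same $\xi$, $\|a^{\rm T}\xi\|_{\psi_2}\le C\kappa\|a\|$. A sum of independent centered variables with $\psi_1$-norms at most $b_k$ is at most $C(\|b\|\sqrt x+\|b\|_\infty x)$ with probability at least $1-e^{-x}$. With $\psi_2$-norms the second term is absent. The proof by moment generating functions applies equally to martingale differences whose conditional norms obey these deterministic bounds.

**F3** (Laurent and Massart, 2000). Let $a_i\ge0$ and let the $g_i$ be independent standard normal variables. Each side of
$$-2\|a\|\sqrt x\le\sum_i a_i(g_i^2-1)\le2\|a\|\sqrt x+2\|a\|_\infty x$$
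fails with probability at most $e^{-x}$.

**F4** (Vershynin, 2012). For $n\le d$, the singular values of an $n\times d$ standard Gaussian matrix are within $\sqrt n+x$ of $\sqrt d$ with probability at least $1-2e^{-x^2/2}$.

**F5** (Tsybakov, 2009, Chapter 2). We have $1-{\rm TV}(P,Q)\ge\frac12e^{-{\rm KL}(P\|Q)}$. If a test identifies each of $p$ laws with error at most $\delta$, their largest pairwise divergence is at least $(1-\delta)\log p-\log2$.

### A.1 Guarantees for CDCF

**Lemma A.1.** *In the setting of F1, let $a$ be a fixed vector and $m\ge2/\eta$. Then $\|P(a+\xi)\|^2\ge(1-\eta)m$ with probability at least $1-2e^{-c\eta^2m/\kappa^4}$.*

*Proof.* Let $P'$ project onto $\operatorname{range}(P)\cap(Pa)^\perp$. It has rank at least $m-1$, and $\|P(a+\xi)\|\ge\|P'\xi\|$. Apply F1 with $\eta/2$ and use $(1-\eta/2)(m-1)\ge(1-\eta)m$. ∎

**Proof of Theorem 2.1.** Put $\eta=\gamma/4$, so that $(1-\eta)(1+\gamma)>1+\eta$. For each $s$, run Algorithm 1 on the columns in $B_s$ only. Call its successive selected sets, including $\emptyset$, the *$s$-reference sets*. There are at most $p$ of them. Since $B_s$ is ancestral, these sets and their projections are determined by $\mathcal F_s=\sigma(\mathbf e_i:i\in B_s)$.

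Condition on $\mathcal F_s$. Let $S$ be an $s$-reference set and $m_S=\operatorname{rank}P_S>n-p$. For $t\notin B_s$, write
$$\mathbf x_t=\sum_{i\in B_s}U_{it}\mathbf e_i+\sum_{i\notin B_s}U_{it}\mathbf e_i .$$
The first sum is fixed. By (1) and F2, the second has independent centered entries of variance $v(t\mid B_s)$ and $\psi_2$-norm at most $C\kappa\sqrt{v(t\mid B_s)}$. By F1, Lemma A.1 and a union bound over at most $p^3$ triples, the following hold with probability at least $1-\delta$, for every $s$ and every $s$-reference set $S$:
$$0<\|P_S\mathbf e_s\|^2\le(1+\eta)m_S, \tag{3}$$
$$\|P_S\mathbf x_t\|^2\ge(1-\eta)(1+\gamma)m_S\sigma_s^2\qquad\text{for all }t\notin B_s\cup\{s\}. \tag{4}$$

On this event we show by induction that each set $S$ selected by the full algorithm satisfies $S\subseteq B_s$ for all $s\notin S$. This is clear for $S=\emptyset$. Suppose it holds for $S$, let $t$ be selected next, and fix $s\notin S\cup\{t\}$.

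Following unselected parents from $s$, we reach a node $u\notin S$, possibly $s$ itself, whose parents all lie in $S$. By A2′, $B_u\cup\{u\}\subseteq B_s\cup\{s\}$. Every choice made so far lies in $B_u$, so the run restricted to $B_u$ makes the same choices. Thus $S$ is a $u$-reference set.

Since $P_S\mathbf x_u=\sigma_uP_S\mathbf e_u$, inequalities (3) and (4) show that $u$ has a smaller pivot than every node outside $B_u\cup\{u\}$. Hence $t\in B_u\cup\{u\}$. As $t\ne s$, we get $t\in B_s$, which completes the induction.

The set $B_s$ is ancestral and omits $s$, so it contains no child of $s$. The ordering is therefore topological. The predecessors of $s$ form an $s$-reference set containing its parents, so its pivot is positive by (3). Under A2, the predecessors of $s\in\mathcal L_j$ lie in $\mathcal A_j$. ∎

For Theorem 2.2 we need to control the inverse of an almost square Gram matrix in one direction. Bounding its spectral norm would lose a factor of order $n/(n-p)$.

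**Lemma A.2.** *Assume A1 and $n-p\ge C\kappa^4\ell$. For a fixed unit vector $u$, with probability at least $1-\delta$ the matrix $\mathbf E$ has full column rank and $u^{\rm T}(\mathbf E^{\rm T}\mathbf E)^{-1}u\le C/(n-p)$.*

*Proof.* Let $\mathbf E_k$ consist of the first $k$ columns, and let $R_k$ be the squared distance from $\mathbf e_k$ to the span of $\mathbf E_{k-1}$. Put $m_k=n-k+1$ and $\eta_k=C\kappa^2\sqrt{\ell/m_k}\le1/2$. By F1, with probability at least $1-\delta/2$ we have $R_k\ge(1-\eta_k)m_k$ for all $k$. On this event $\mathbf E$ has full column rank.

Define $q_0=0$, $h_1=0$ and
$$q_k=u_{1:k}^{\rm T}(\mathbf E_k^{\rm T}\mathbf E_k)^{-1}u_{1:k},\qquad h_k=u_{1:k-1}^{\rm T}(\mathbf E_{k-1}^{\rm T}\mathbf E_{k-1})^{-1}\mathbf E_{k-1}^{\rm T}\mathbf e_k .$$
Block inversion gives $q_k=q_{k-1}+(u_k-h_k)^2/R_k$. Given $\mathbf E_{k-1}$, the variable $h_k$ is centered, with variance $q_{k-1}$ and $\psi_2$-norm at most $C\kappa\sqrt{q_{k-1}}$.

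Let $Y_k=1+(n-k)q_k$. On the event above,
$$Y_k-Y_{k-1}\le-q_{k-1}+(1+2\eta_k)(u_k-h_k)^2 .$$
Divide by $Y_{k-1}=1+m_kq_{k-1}$, sum over $k$, and use $\log x\le x-1$. This gives
$$\log Y_p\le2+2\sum_k\frac{\eta_k}{m_k}+\sum_k(1+2\eta_k)\frac{h_k^2-q_{k-1}}{Y_{k-1}}-2\sum_k(1+2\eta_k)\frac{u_kh_k}{Y_{k-1}} .$$
Set the $k$th terms of the last two sums to zero when $\mathbf E_{k-1}$ is rank deficient. They are then martingale differences on the whole probability space. Their conditional $\psi_1$- and $\psi_2$-norms are at most $C\kappa^2/m_k$ and $C\kappa|u_k|/\sqrt{m_k}$, respectively.

We have $\sum_k m_k^{-3/2}\le2(n-p)^{-1/2}$ and $\sum_k m_k^{-2}\le(n-p)^{-1}$. By F2, outside an event of probability $\delta/2$, all three sums are at most $C\kappa^2\sqrt{\ell/(n-p)}\le C$ in modulus. Hence $(n-p)q_p\le Y_p\le C$. ∎

**Proof of Theorem 2.2.** Let $S$ be an $s$-reference set with $\mathbf X_S$ of full column rank. For $i\in S$, let $a$ be the column of $\mathbf X_S(\mathbf X_S^{\rm T}\mathbf X_S)^{-1}$ indexed by $i$. It is $\mathcal F_s$-measurable. By F2, with probability at least $1-\delta/3$, we have $|a^{\rm T}\mathbf e_s|\le C\kappa\|a\|\sqrt\ell$ for all such $(s,S,i)$.

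The $i$th row of $U^{-1}$ has squared norm $[\Sigma^{-1}]_{ii}$. Apply Lemma A.2 to each normalized row, with failure probability $\delta/(3p)$. We obtain
$$\|a\|^2=[(\mathbf X_S^{\rm T}\mathbf X_S)^{-1}]_{ii}\le[(\mathbf X^{\rm T}\mathbf X)^{-1}]_{ii}=[U^{-1}(\mathbf E^{\rm T}\mathbf E)^{-1}U^{-\rm T}]_{ii}\le\frac{C[\Sigma^{-1}]_{ii}}{n-p}.$$
Finally, apply Theorem 2.1 with $\delta/3$. The predecessors of $s$ then form an $s$-reference set $S$ of full rank that contains the parents of $s$. Thus $\widetilde W_{is}-W_{is}=\sigma_sa^{\rm T}\mathbf e_s$ for $i\in S$, and both entries vanish for $i\notin S$. This proves the entrywise bound. The stated sample size makes it smaller than $\omega/2$. ∎

### A.2 The Three-Layer Algorithm

**Proof of Theorem 3.2.** There are $O(p^2)$ probabilistic estimates below. We choose the constants so that each fails with probability at most $\delta/(Cp^2)$, which is possible because $m\ge C\ell$.

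*Step S1.* Since $m\ge CK$, F1 gives $|\hat s_i^2/\Sigma_{ii}-1|\le\Delta/(4M)$ for all $i$. By A2, every non-root has variance at least $\Delta$ above that of every root. Hence $\mathcal L_1$ is a prefix, which proves the claim for $\mathcal C_2$.

Condition on batch 0. For a nonempty prefix $R$, write $\Omega=\operatorname{Cov}(Z_R)$. If $R=\mathcal L_1$, then $\Omega$ is diagonal and $|\Omega_{ii}-1|\le\Delta/(3M)$. Put $D=p+m$ and $\Lambda=D/m$.

*Step S2.* The tested matrix has the law of $G_1\Omega G_2^{\rm T}$, where $G_1,G_2$ are independent $m\times|R|$ standard Gaussian matrices. By F4, $\|G_2\|\le\sqrt p+2\sqrt m$. The range of $\Omega G_2^{\rm T}$ has dimension at most $m$, so the restriction of $G_1$ to it has norm at most $3\sqrt m$. For $R=\mathcal L_1$ we have $\|\Omega\|\le4/3$, and the squared norm of the product is at most $16m(\sqrt p+2\sqrt m)^2\le80mD$. Thus $\mathcal L_1$ is accepted.

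For general $R$, we may take $\Omega=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$ with $\lambda_1=\|\Omega\|$. Let $g$ be the first column of $G_2$ and $F=\sum_{i\ge2}\lambda_i^2$. Then $\|G_1\Omega G_2^{\rm T}g\|^2/\|g\|^2$ has the law of
$$\chi_m^2\cdot\Big(\lambda_1^2\|g\|^2+\sum_{i\ge2}\lambda_i^2h_i^2\Big),$$
where the $h_i$ are independent standard normal variables. With probability at least $1-3e^{-cm}$, both $\chi^2_m$ and $\|g\|^2$ are at least $m/2$ and, by F3 with $x=m/8$, the last sum is at least $F/2-m\lambda_1^2/4$. Acceptance then implies $m\lambda_1^2+2F\le640D$. So every accepted prefix satisfies
$$\|\Omega\|^2\le640\Lambda,\qquad\operatorname{tr}\Omega^2\le640D. \tag{5}$$

*Step S3.* Fix a prefix satisfying the deterministic condition (5), and fix $t\notin R$. We do not condition on acceptance. Write $y=X_t$, $z=Z_R$ and
$$w=\mathbb E[zy],\qquad V=\mathbb E(y-w^{\rm T}z)^2,\qquad q=\mathbb E[z(y-w^{\rm T}z)].$$
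Always $V\ge v(t\mid R)$. Also $w^{\rm T}\Omega^{-1}w\le M$ and $q^{\rm T}\Omega^{-1}q\le V$. With (5), these give
$$w^{\rm T}\Omega w\le CM\Lambda,\qquad V\le CM\Lambda,\qquad q^{\rm T}\Omega q\le CM\Lambda^2 .$$
If $R=\mathcal L_1$, then
$$V-v(t\mid R)=\sum_i\frac{w_i^2}{\Omega_{ii}}(\Omega_{ii}-1)^2\le\frac\Delta9 .$$

Let $d_h=\hat w_h-w$. Decompose $z=wy/\Sigma_{tt}+z'$, where $z'$ is independent of $y$ and has covariance $\Omega'\preceq\Omega$. Given the values $\mathbf y$ of $y$ in batch $h$, the vector $d_h$ has the law of
$$\Big(\frac{\|\mathbf y\|^2}{m\Sigma_{tt}}-1\Big)w+\frac{\|\mathbf y\|}{m}\Omega'^{1/2}g,\qquad g\sim N(0,I).$$
By F1, $\|\mathbf y\|^2\le2m\Sigma_{tt}$. The matrix $\Omega'^{1/2}\Omega\Omega'^{1/2}$ has trace at most $\operatorname{tr}\Omega^2$ and norm at most $\|\Omega\|^2$. So F3 gives
$$d_h^{\rm T}\Omega d_h\le2w^{\rm T}\Omega w+\frac{CM}{m}(D+\Lambda\ell)\le CM\Lambda .$$

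For centered Gaussian variables $f,f'$, F2 shows that the average of $m$ independent copies of $ff'$ is within $C(\mathbb Ef^2\,\mathbb Ef'^2\,\ell/m)^{1/2}$ of its mean. In particular, $|a^{\rm T}d_h|\le C(M\,a^{\rm T}\Omega a\,\ell/m)^{1/2}$ for a fixed vector $a$. Now
$$\mathbb E[\widehat V(t,R)\mid d_1,d_2]=V-q^{\rm T}d_1-q^{\rm T}d_2+d_1^{\rm T}\Omega d_2 .$$
Take $a=q$ and, conditionally on batch 2, $a=\Omega d_2$. In both cases $a^{\rm T}\Omega a\le CM\Lambda^2$, so each of the last three terms has modulus at most $CM\Lambda\sqrt{\ell/m}$.

Given batches 1 and 2, the residuals $y-\hat w_h^{\rm T}z$ have variance at most $2V+2d_h^{\rm T}\Omega d_h\le CM\Lambda$. Batch 3 therefore adds an error of the same order. Altogether,
$$|\widehat V(t,R)-V|\le CM\Lambda\sqrt{\ell/m}=C\Delta\Big(\sqrt{K/m}+\sqrt{Kp^2/m^3}\Big)\le\Delta/8 .$$
For $R=\emptyset$, the same bound holds with $V=\Sigma_{tt}$, by F1.

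*Step S4.* Suppose $\mathcal A_{j-1}\subseteq S\subsetneq\mathcal A_j$ with $j\in\{1,2\}$, and take $s\in\mathcal L_j\setminus S$. The set $\mathcal A_{j-1}$ is an accepted prefix, so the score of $s$ is at most $\sigma_s^2+\Delta/9+\Delta/8$. For $t\notin\mathcal A_j$ and any accepted $R\subseteq S$,
$$\widehat V(t,R)\ge v(t\mid\mathcal A_j\setminus\{s\})-\Delta/8\ge\sigma_s^2+7\Delta/8 .$$
The next node therefore lies in $\mathcal L_j$. Once $\mathcal A_2$ is selected, only $\mathcal L_3$ remains. ∎

### A.3 Proof of Theorem 3.1

The upper bounds follow from Theorem 3.2 and from Theorem 2.1 with $\gamma=\Delta/M$. For the lower bounds, rescale so that $M=10$, and put $\theta=2\Delta\le1/100$. Then $K_0=400\ell_0/\theta^2$. Fix an estimator that uses $n$ samples and has error at most $\delta$ on $\mathcal C_r$. We take $\delta_0\le1/64$.

**Reduction to testing.** Call a Gaussian SEM *grouped* if all its variances are below $10$ and its nodes are partitioned into nonempty groups $G_1,\dots,G_r$ such that edges go only to later groups and
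$$v\big(t\mid(G_1\cup\dots\cup G_j)\setminus\{s\}\big)\ge\sigma_s^2+\theta\qquad(s\in G_j,\ t\in G_k,\ k>j). \tag{6}$$
By (1), condition (6) holds whenever $\sigma_t^2\ge\sigma_s^2+\theta$ for all such pairs.

Give each absent edge between consecutive groups a small nonzero weight. The groups become the layers, and every topological ordering lists them in order. Since $\theta>\Delta$, the perturbed model lies in $\mathcal C_r$. As the added weights tend to zero, the law of the data converges in total variation. Hence, under every grouped model, the estimator lists the groups in order with probability at least $1-\delta$.

Now let $Q_0,Q_1$ be the laws of the data under two priors. Suppose that, outside prior probability $\delta$, both priors give grouped models, and that they place two fixed nodes $a,b$ in opposite orders. Then $1-{\rm TV}(Q_0,Q_1)\le4\delta$, and F5 gives
$$\min\{{\rm KL}(Q_0\|Q_1),{\rm KL}(Q_1\|Q_0)\}\ge\log\frac1{8\delta}\ge\frac{\ell_0}2 . \tag{7}$$

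**Two layers.** In model $j$ the nodes are independent. Node $j$ has variance $1$ and forms the first group, and the other nodes have variance $1+\theta$. The pairwise divergences of the samples equal $n\theta^2/(2+2\theta)$. By (7) and F5,
$$n\ge\theta^{-2}\max\{\ell_0,\log p\}\ge cK. \tag{8}$$
This holds for every $r\ge2$, since the classes are nested.

If $\delta<e^{-p/2}$, then (8) gives $n\ge p+cK_0$, which implies all the remaining bounds. So assume $\delta\ge e^{-p/2}$. By taking $\delta_0$ small, we may then assume that $p$ exceeds any given absolute constant. For $d\ge p/4$, F3 gives
$$\mathbb P(\chi_d^2>9d)\le e^{-2d}\le\delta. \tag{9}$$
In the constructions below, $\xi\sim N(0,I_d)$, and all basic noise variables $\varepsilon$ are independent and standard normal.

**Three layers.** Put $d=\lfloor(p-2)/2\rfloor$, $\phi=10\theta$ and $w=(2,1)^{\rm T}/\sqrt5$. The nodes are $a$, $b$, and the coordinates of $\xi/2$ and $z/\sqrt2$, where $z\in\mathbb R^d$. A spare node, if there is one, is isolated, has variance $1/4$, and belongs to the first group. Under both priors, $a\sim N(0,1-9\theta)$ is independent of all other nodes.

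- Prior 0: draw $\beta\sim N(0,\phi I_d/d)$ and set
$$z=\varepsilon_z,\qquad b=\beta^{\rm T}(2\xi+z)/\sqrt5+\sqrt{1-10\theta}\,\varepsilon_b .$$
The groups are $\{\xi,z\}$, $\{b\}$, $\{a\}$.
- Prior 1: draw $u$ uniformly from the unit sphere and set
$$z=\tfrac12(u^{\rm T}\xi)u+\varepsilon_z,\qquad b=\sqrt{8\theta}\,u^{\rm T}\xi+\sqrt{1-8\theta}\,\varepsilon_b .$$
The groups are $\{\xi\}$, $\{z,a\}$, $\{b\}$.

The noise variances increase by at least $\theta$ between groups. With (9), this shows that (7) applies. Discard $a$ and the spare node, and let $N$ be the law under which all observations of $(\xi,z,b)$ are independent and standard normal. For $n\le d/16$ we prove
$${\rm KL}(Q_1\|N)\le\frac{\phi^2n^2}{4d}+C\Big(1+\frac{\phi^2n^3}{d^2}\Big), \tag{10}$$
$$\mathbb E_{Q_1}\log\frac{dQ_0}{dN}\ge\frac{\phi^2n^2}{4d}-C\Big(1+\frac{\phi^2n^3}{d^2}\Big). \tag{11}$$
The leading terms cancel, so ${\rm KL}(Q_1\|Q_0)\le C(1+\theta^2n^3/d^2)$. For small $\delta_0$, (7) then gives $n\ge cK_0^{1/3}p^{2/3}$. If $n>d/16$, the same conclusion follows from (8). So (10) and (11) imply (b).

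*Proof of (10).* For one observation, let $x$ be the $2\times d$ matrix with rows $\xi^{\rm T},z^{\rm T}$. Under prior 1, given $u$, its components orthogonal to $u$ are standard normal and independent of $(xu,b)$. Moreover, $b\sim N(0,1)$ and
$$xu\mid b\sim N(\sqrt\phi\,b\,w,\ \Gamma),\qquad\Gamma=\begin{bmatrix}1&1/2\\1/2&5/4\end{bmatrix}-\phi ww^{\rm T}.$$
The first matrix has eigenvalues $(9\pm\sqrt{17})/8$ and $\phi\le1/10$, so $J=\Gamma-I$ satisfies $\|J\|\le2/3$.

The vector $\mathbf b\in\mathbb R^n$ of observations of $b$ has the same law under $Q_1$ and $N$. Condition on it, and rotate the sample index so that $\mathbf b$ becomes $(\|\mathbf b\|,0,\dots,0)$. Given $u$, the rotated matrices $x_1,\dots,x_n$ are independent, and only $x_1$ has nonzero mean. Put
$$y=x_1^{\rm T}w,\qquad y'=x_1^{\rm T}w_\perp,\qquad T=u^{\rm T}y,$$
where $w_\perp$ is a unit vector orthogonal to $w$. Then $T\mid\mathbf b\sim N(\sqrt\phi\|\mathbf b\|,w^{\rm T}\Gamma w)$, so $\mathbb ET^2\le Cn$ and $\mathbb ET^4\le\phi^2n^2+Cn$.

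We apply the chain rule in the order $y$, $(x_2,\dots,x_n)$, $y'$. By convexity, conditioning on further variables can only increase each expected divergence from the standard normal law.

(i) Given $\mathbf b$ and $T$, the vector $y$ is spherically symmetric, and $\|y\|^2=T^2+Z$ with $Z\sim\chi^2_{d-1}$. From the chi-square densities, its divergence equals
$${\rm KL}(\chi^2_{d-1}\|\chi^2_d)+\frac{T^2}2-\Big(\frac d2-1\Big)\mathbb E_Z\log\Big(1+\frac{T^2}Z\Big).$$
The first term equals $\log\mathbb E\sqrt Z-\frac12\mathbb E\log Z\le\frac12\log\frac{d-1}{d-3}$. By Jensen's inequality, the last expectation is at least $\log(1+T^2/d)\ge T^2/d-T^4/(2d^2)$. The contribution of $y$ is therefore at most
$$C+\frac{\mathbb ET^2}d+\frac{\mathbb ET^4}{4d}\le\frac{\phi^2n^2}{4d}+C .$$

(ii) Given $(\mathbf b,y,T)$, we have $u=\rho y/\|y\|+\sqrt{1-\rho^2}\,u_\perp$, where $\rho=T/\|y\|$ and $u_\perp$ is uniform on the unit sphere of $y^\perp$. Let $u'$ be a conditionally independent copy of $u$.

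For $i\ge2$, the matrix $x_i$ has law $P_u=N(0,I+J\otimes uu^{\rm T})$ given $u$. With $P_0$ the standard normal law, Gaussian integration gives
$$\int\frac{dP_u\,dP_{u'}}{dP_0}=\det\big(I_2-\langle u,u'\rangle^2J^2\big)^{-1/2}\le e^{\langle u,u'\rangle^2}.$$
A divergence is at most the logarithm of the second moment of the likelihood ratio. The conditional divergence of $(x_2,\dots,x_n)$ is thus at most
$$\log\mathbb Ee^{n\langle u,u'\rangle^2}\le2n\rho^4+\log\mathbb Ee^{2n\langle u_\perp,u'_\perp\rangle^2}\le2n\rho^4-\tfrac12\log\Big(1-\frac{4n}{d-1}\Big).$$
The last step holds because the even moments of $\langle u_\perp,u'_\perp\rangle$ are at most those of $N(0,1/(d-1))$. Since $\mathbb E\rho^4\le\mathbb ET^4\,\mathbb EZ^{-2}\le C(\phi^2n^2+n)/d^2$, this contribution is at most $C(1+\phi^2n^3/d^2)$.

(iii) Given $u$ and all earlier variables, $y'$ is standard normal on $u^\perp$. Its component along $u$ is an independent normal variable, with variance in $[1/3,5/3]$ and mean a bounded multiple of $T-\sqrt\phi\|\mathbf b\|$. It contributes at most $C$.

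Adding (i)–(iii) proves (10).

*Proof of (11).* Return to the unrotated sample. Let $\mathbf V$ be the $n\times d$ data matrix of $(2\xi+z)/\sqrt5$, and let $A=\mathbf V\mathbf V^{\rm T}/d-I\succeq-I$. Under $Q_0$ the observations of $(\xi,z)$ are standard normal, and given them, $\mathbf b\sim N(0,I+\phi A)$. For $t\ge-1/2$,
$$-\log(1+t)\ge-t+\frac{t^2}2-\frac{t^3}3,\qquad\frac t{1+t}\ge t-t^2+t^3-2t^4 .$$
Applying these to the eigenvalues of $\phi A$ gives
$$2\log\frac{dQ_0}{dN}\ge\operatorname{tr}\Big(-\phi A+\frac{\phi^2A^2}2-\frac{\phi^3A^3}3\Big)+\mathbf b^{\rm T}\big(\phi A-\phi^2A^2+\phi^3A^3-2\phi^4A^4\big)\mathbf b. \tag{12}$$

Under $Q_1$, put $Y=\mathbf Vu$. The pairs $(Y_i,b_i)$ are independent centered Gaussian vectors with bounded variances and covariance $\sqrt\phi$. We can write $A=A_0+A_1$, where
$$A_0=\frac1d\sum_{j=1}^{d-1}(g_jg_j^{\rm T}-I),\qquad A_1=\frac{YY^{\rm T}-I}d,$$
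and the $g_j\sim N(0,I_n)$ are independent of each other and of $(Y,\mathbf b)$. Direct computation gives
$$\mathbb EA_0=0,\qquad\mathbb EA_0^2=\frac{(d-1)(n+1)}{d^2}I,\qquad\mathbb EA_0^3=\frac{(d-1)(n^2+3n+4)}{d^3}I .$$
By F3 and F4, for every fixed $k$ the $L^k$-norms of $\|A_0\|$, $\|A_1\|$ and $\|\mathbf b\|^2$ are $O(\sqrt{n/d})$, $O(n/d)$ and $O(n)$, respectively. Consequently,
$$\mathbb E\operatorname{tr}A\le C,\qquad\mathbb E\,\mathbf b^{\rm T}A\mathbf b=\frac{\mathbb E(\mathbf b^{\rm T}Y)^2-n}d\ge\frac{\phi n^2}d-1 .$$
Since $\mathbb E[A^2\mid Y,\mathbf b]=\mathbb EA_0^2+A_1^2$, we also have
$$\mathbb E\Big[\tfrac12\operatorname{tr}A^2-\mathbf b^{\rm T}A^2\mathbf b\Big]\ge-\frac{n(n+1)}{2d}-\frac{Cn^3}{d^2}.$$

Finally, expand $A^3$ and $A^4$ into products of $A_0$ and $A_1$. The spectral norm of each product other than $A_0^3$ has $L^2$-norm $O(n^2/d^2)$. The term $A_0^3$ is independent of $\mathbf b$, and its mean has norm $O(n^2/d^2)$. Hence $\mathbb E\operatorname{tr}A^3$, $\mathbb E\,\mathbf b^{\rm T}A^3\mathbf b$ and $\mathbb E\,\mathbf b^{\rm T}A^4\mathbf b$ are all $O(n^3/d^2)$ in modulus. Taking expectations in (12) proves (11).

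**Four layers.** We may assume $p-n\ge8$. Put $m=\lfloor(p-n-3)/2\rfloor$ and $d=p-m-2$. Then $m\ge(p-n)/4$, $d-n-1\ge m$ and $d\ge p/4$. Draw $\beta\sim N(0,I_d/d)$, and define
$$F=\beta^{\rm T}\xi,\qquad H=m^{-1/2}\sum_{j=1}^m\varepsilon_j,\qquad\eta=\sqrt{2\theta/m}.$$
Under prior 0 the four groups are
$$\sqrt\theta\,\xi;\qquad z_j=F+\sqrt{2\theta}\,\varepsilon_j\ \ (j\le m);\qquad a=\sqrt\theta\,(H-\eta F)+\varepsilon_a;\qquad b=\sqrt{1+\theta}\,\varepsilon_b .$$
This is a linear SEM, because $F$ and $H$ are linear functions of the first two groups. Its noise variances are $\theta,2\theta,1,1+\theta$. Prior 1 exchanges the labels $a$ and $b$. By (9), inequality (7) applies.

The average of the $z_j$ is $\bar z=F+\eta H$. The differences $z_j-\bar z$ are independent of the remaining data and have the same law under both priors, so we discard them. Condition on the data matrix $\Xi$ of $\xi$, and rotate the sample index to diagonalize $G=\Xi\Xi^{\rm T}/d$. The observations of $F$ have covariance $G$, so the rotated triples $(\bar z,a,b)$ are independent and Gaussian.

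Consider the triple belonging to an eigenvalue $\lambda$, and put $\nu=1+\theta$. Under $Q_0$, the variable $b$ has variance $\nu$ and is independent of $(\bar z,a)$. Moreover, $\operatorname{Var}a=\nu+f$ and $\operatorname{Var}(a\mid\bar z)=\nu+f-g\ge1$, where
$$f=\theta\eta^2\lambda,\qquad g=\frac{\theta\eta^2(1-\lambda)^2}{\lambda+\eta^2}.$$
Exchanging $a$ and $b$ preserves the determinant of the covariance matrix. The divergence for this triple is therefore
$$\frac12\Big(\frac{\nu+f}\nu+\frac{\nu+g}{\nu+f-g}-2\Big)=\frac g{\nu+f-g}+\frac{f(f-g)}{2\nu(\nu+f-g)}\le g+\frac{f^2}2 .$$
The Wishart moments are $\mathbb EG=I$, $\mathbb EG^{-1}=\frac d{d-n-1}I$ and $\mathbb E\operatorname{tr}G^2=n(n+d+1)/d\le2n$. Summing over the eigenvalues and averaging gives
$${\rm KL}(Q_0\|Q_1)\le\theta\eta^2\frac{n(n+1)}{d-n-1}+\theta^2\eta^4n\le\frac{2\theta^2p^2}{m^2}\le\frac{32\theta^2p^2}{(p-n)^2}.$$
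By (7), $p-n\le8\theta p/\sqrt{\ell_0}=160p/\sqrt{K_0}$. Together with (8), this proves (c).

**Five or more layers.** It suffices to treat $r=5$. Put $d=p-4$, draw $\beta$ uniformly from the unit ball of $\mathbb R^d$, and let $0<\eta<1$. Let $H$ be a further independent standard normal variable. Under prior 0 the five groups are
$$\sqrt\theta\,\xi;\qquad h=\sqrt{2\theta}\,\varepsilon_h;\qquad z=2h+\beta^{\rm T}\xi+\eta H;$$
$$a=\sqrt{1+\theta}\,H+\varepsilon_a;\qquad b=H+\sqrt{1+\theta}\,\varepsilon_b .$$
Prior 1 exchanges $a$ and $b$. These are linear SEMs, since $H=(z-2h-\beta^{\rm T}\xi)/\eta$. Condition (6) holds for $t=z$ because the variance of $z$ given the roots is at least $8\theta$. For all other $t$ it follows from the noise variances. All variances are below $10$. Hence $1-{\rm TV}(Q_0,Q_1)\le4\delta$ for every $\eta$.

Condition on $\Xi$ and on the observations of $h$. Rotate the sample index so that the column space of $\Xi$ is spanned by the first $k=\min\{n,d\}$ coordinates. For $i>k$, observing $z_i$ is equivalent to observing $H_i$, and we make this change of variables under both priors. For $i\le k$, we observe $(\Xi\beta)_i+\eta H_i$.

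The vector $(\Xi\beta)_{1:k}$ has a density and is independent of the noise. By continuity of translation in $L^1$ and dominated convergence, the transformed data converge in total variation as $\eta\to0$. In the limit, the $k$ values $(\Xi\beta)_i+\eta H_i$ are replaced by $(\Xi\beta)_i$. The limiting laws still satisfy $1-{\rm TV}\le4\delta$, and hence (7).

The pair $(a,b)$ is exchangeable, because both variances equal $2+\theta$. So in the limit the first $k$ rows carry no information about the prior. In each other row $H_i$ is observed, and that row contributes the divergence
$$\frac{\theta^2}{2(1+\theta)}+\frac12\big(\sqrt{1+\theta}-1\big)^2\Big(1+\frac1{1+\theta}\Big)\le\theta^2 .$$
Thus $(n-k)\theta^2\ge\ell_0/2$. This forces $k=d$, and
$$n\ge p-4+\frac{\ell_0}{2\theta^2}\ge p+\frac{\ell_0}{4\theta^2}=p+\frac{K_0}{1600}.$$
Together with (8), this proves (d) and completes the proof of Theorem 3.1. ∎
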